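# Agent Evaluation Without a Deadline: An Evidence Budget Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Lindon and Kallus (2026) construct confidence sets for the proportion of an agent's decisions that are correct. They use $e$-values in place of labels and let the deployment end at a data-dependent time. We ask whether any set with their guarantee can become precise as the agent keeps working. The answer is an integral test. If decision $i$ is tested until its likelihood ratio reaches a nondecreasing threshold $L_i$, then a uniformly valid set of vanishing width exists if and only if $\sum_i 1/(iL_i)<\infty$. When the series diverges, every valid set spans nearly all of $[0,1]$ infinitely often, with probability at least $1-\alpha$. Under a fixed testing protocol, its width converges to one with at least that probability. We also determine the attainable rates and a $\log\log i$ sample size threshold with its constant, and we prove the same dichotomy for bound estimators. For i.i.d. evidence, we give the exact trade-off between the guarantees available at different horizons.

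## 1 Introduction

An agent that ships software changes or proposes scientific hypotheses may run for as long as it remains useful. Its evaluator rarely knows whether it will make fifty decisions or fifty thousand. One would still expect a longer record to support a more precise assessment.

Cho, Lindon and Kallus (2026), henceforth CLK, give a framework for such assessments. Each decision has a random, unobserved correctness label, and the evaluator sees conditional $e$-values for and against it. Their confidence sets cover the proportion of correct decisions under arbitrary dependence and data-dependent termination. They do not study how narrow a set with this guarantee can be.

Existing theory does not settle the matter. When truth values are fixed and experiments run one at a time, $e$-values can be multiplied across hypotheses, and weak evidence accumulates indefinitely (Fischer and Ramdas, 2024). Under arbitrary dependence, admissible merging rules that are coherent across horizons must use summable weights (de Heide, 2026). In the CLK model the evidence is sequentially valid, but the truth values are hidden and random.

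We show that evidence in this model cannot accumulate indefinitely. Each claim about a new block of decisions uses up part of the error probability $\alpha$. The amount depends on how uncertain a *single* label remains after its experiment, and it does not shrink as the block grows. A long-running agent must therefore be tested more and more stringently.

We make four contributions.

1. **Evidence budget.** We prove a finite-sample inequality that every uniformly valid confidence set obeys, whether or not it is built by betting.
2. **Integral test.** We characterize when consistent evaluation is possible, and at which rates, without any assumption on the horizon. The critical strength of evidence for decision $i$ is about $\log i$.
3. **Estimation.** The same test governs upper and lower bound estimators. Moreover, their expected gap stays bounded away from zero however fast the evidence grows, provided no label is revealed with certainty.
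4. **Exact constants.** For i.i.d. evidence, we find the exact trade-off between well-separated horizons. We also find the exponent at which the certifiable proportion decays as the range of horizons widens.

Section 2 describes the model and Section 3 states the budget inequality. Section 4 develops the integral test, and Section 5 treats i.i.d. evidence. Related work and all proofs are in the appendix.

## 2 Setup and Estimand

### 2.1 Data Generating Process

We use the CLK model. A trajectory lasts $N$ steps and contains $M$ decisions with unobserved labels $\theta_i\in\{0,1\}$, where $\theta_i=1$ means correct. When $R_{i,t}=1$, a nonnegative pair $(e_{i,t},\bar e_{i,t})$ is observed for decision $i$ at time $t$. Otherwise $R_{i,t}=0$ and the pair is $(1,1)$. The number $M$ is the largest index observed.

The sigma-field $\mathcal F_{t-1}$ is generated by the pairs before time $t$, together with $R_{i,s}$ and $\mathbf 1\{s\le N\}$ for $s\le t$. The class $\mathcal Q$ consists of all joint laws of trajectory and labels with $M\ge1$, $\mathbb EM<\infty$, $N<\infty$, $\mathbb E\sum_{i,t}R_{i,t}(1+e_{i,t}+\bar e_{i,t})<\infty$, and

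$$
\mathbb E[\theta_iR_{i,t}(e_{i,t}-1)\mid\mathcal F_{t-1}]\le0,\qquad
\mathbb E[(1-\theta_i)R_{i,t}(\bar e_{i,t}-1)\mid\mathcal F_{t-1}]\le0. \tag{1}
$$

Our estimand is the count $\theta_*=\sum_{i\le M}\theta_i$. Since $M$ is observed, confidence sets for $\theta_*$ and for the proportion $\theta_*/M$ are equivalent. Fix $\alpha\in(0,1)$.

**Definition 1 (Uniform Validity).** A set $C\subseteq\{0,\dots,M\}$, measurable in the observed trajectory, is *valid* if $Q(\theta_*\notin C)\le\alpha$ for all $Q\in\mathcal Q$. A pair of estimators $(\hat\theta^L,\hat\theta^U)$ is *valid* if, for all $Q\in\mathcal Q$, both are integrable and $\mathbb E_Q\hat\theta^L\le\mathbb E_Q[\theta_*/M]\le\mathbb E_Q\hat\theta^U$.

### 2.2 Open-Ended Deployments

Validity is required over all of $\mathcal Q$. We measure performance along a run that could continue forever, one experiment at a time.

**Definition 2 (Deployment).** A *deployment* consists of a probability space $(\Omega,\mathbb P)$, a data filtration $(\mathcal G_t)$, finite stopping times $0=\tau_0<\tau_1<\cdots$, labels $(\theta_i)_{i\ge1}$, and adapted pairs with $R_{i,t}=\mathbf 1\{\tau_{i-1}<t\le\tau_i\}$. We require (1) with $\mathcal G_{t-1}$ in place of $\mathcal F_{t-1}$, and $\mathbb E\sum_tR_{i,t}(1+e_{i,t}+\bar e_{i,t})<\infty$ for each $i$.

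Write $\mathcal H_m=\mathcal G_{\tau_m}$. Let $C_m$ be the set reported if the trajectory is cut after decision $m$. Its width is $W_m=\max C_m-\min C_m$ and its lower endpoint is $\ell_m=\min C_m$. For an empty set, these are $0$ and $\infty$.

With $E_i=\prod_te_{i,t}$ and $\bar E_i=\prod_t\bar e_{i,t}$, define

$$
y_i=\mathbf 1\{\bar E_i\ge E_i\},\qquad \Lambda_i=\max(E_i,\bar E_i),\qquad
p_i=\mathbb P(\theta_i=1\mid\mathcal H_i),\qquad u_i=\min(p_i,1-p_i).
$$

We call $y_i$ the *verdict*, $\Lambda_i$ its *strength*, and $u_i$ the *residual uncertainty*. Our procedures use $\Lambda_i$ and our lower bounds use $u_i$. For likelihood ratios, the two are directly linked.

**Example 1 (Likelihood ratio tests).** Let $f_0\ne f_1$ be densities with finite $\chi^2$ divergence in both directions. Given the past and $\theta_i$, let the observations for decision $i$ be i.i.d. from $f_{\theta_i}$, and take $\bar e=f_1/f_0=1/e$. Suppose that $\pi_i=\mathbb P(\theta_i=1\mid\mathcal H_{i-1})$ lies in $[\kappa,1-\kappa]$ for some $\kappa>0$. Bayes' rule gives $p_i=\pi_i\bar E_i/(\pi_i\bar E_i+1-\pi_i)$, so

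$$u_i\ge\kappa/\Lambda_i.$$

If also $1/\Gamma\le f_1/f_0\le\Gamma$, and sampling stops once the strength reaches $L_i\ge1$, then $L_i\le\Lambda_i\le\Gamma L_i$.

## 3 The Evidence Budget

The following law shows what a valid procedure must guard against.

**Example 2 (A test bed that fails silently).** Each decision receives one pair, either $(0,100)$ or $(100,0)$, by an independent fair coin. Group the decisions into blocks ending at $10,10^2,10^3,\dots$. Each block fails independently with probability $1/99$. In a failed block every decision is incorrect, and the run ends with that block. In all other blocks $\theta_i=y_i$.

The first constraint in (1) holds because $\theta_i=1$ forces $e_i=0$. The second holds because $\frac12\cdot\frac1{99}\cdot99-\frac12=0$. Capping the run at a large number of blocks therefore gives a law in $\mathcal Q$. With probability close to one, at most 10% of the decisions are correct at termination. Yet the observed trajectory has the same law as one in which every verdict is right.

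We now adapt this idea to an arbitrary deployment and an arbitrary procedure.

**Definition 3 (Challenge).** A *challenge* is a sequence $(S_m,h_m)_{m\ge1}$ of $\mathcal H_m$-measurable pairs, with $h_m\in[0,1)$ and pairwise disjoint sets $S_m\subseteq[m]$. It *applies to* $C$ if, whenever $h_m>0$, at least one of the following holds:

- (a) $W_m<|S_m|$, and $u_i\ge h_m$ for all $i\in S_m$;
- (b) $\ell_m>m-|S_m|$, and $1-p_i\ge h_m$ for all $i\in S_m$.

In either case the report says something about the labels in $S_m$, although each remains in doubt at level $h_m$.

**Theorem 1 (Evidence Budget).** *Let $C$ be valid. In every deployment, every challenge that applies to $C$ satisfies*

$$\mathbb E\prod_{m\ge1}(1-h_m)\ge1-\alpha.$$

*In particular, $\mathbb P(\sum_mh_m=\infty)\le\alpha$.*

The sizes of the sets $S_m$ do not appear in the inequality. A claim based on a million new decisions costs as much as a claim based on one.

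**Corollary 1 (Collapse under a Fixed Protocol).** *Suppose $(u_i)$ is stationary and $u_1>0$ almost surely. For every valid $C$, with probability at least $1-\alpha$,*

$$\lim_{m\to\infty}W_m/m=1.$$

This covers i.i.d. decisions tested by any fixed protocol that never reveals a label with certainty. The deployment itself may be entirely benign. The set widens because it must also be valid under other laws in $\mathcal Q$.

## 4 An Integral Test for Agent Quality

### 4.1 Consistent Confidence Sets

For fixed weights $b_i\ge0$ with $\sum_ib_i\le1$, let

$$
C^b=\Big\{\sum_{i\le M}v_i:\ v\in\{0,1\}^M,\ \sum_{i\le M}b_i\Lambda_i\mathbf 1\{v_i\ne y_i\}<1/\alpha\Big\}.
$$

This is an enlargement of the weighted-average set in CLK, and it is valid by Lemma 2 in the appendix. The next theorem compares it with all valid sets.

**Theorem 2 (Integral Test).** *Let $1\le L_1\le L_2\le\cdots$ be deterministic, and let $\gamma\in(0,1/2]$.*

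*(i) If $\sum_m1/(mL_m)<\infty$, there are weights $b$, depending only on $(L_m)$, such that $C^b$ satisfies, on every path,*

$$\limsup_m\frac{W_m}m\le\limsup_m\frac{\#\{i\le m:\Lambda_i<L_i\}}m.$$

*(ii) If $\sum_m1/(mL_m)=\infty$, then in every deployment every valid set satisfies, with probability at least $1-\alpha$,*

$$\limsup_m\frac{W_m}m\ge\liminf_m\frac{\#\{i\le m:u_i\ge\gamma/L_i\}}m.$$

The two bounds give a zero–one law under the following condition. The stopped tests of Example 1 satisfy it with $\gamma=\kappa/\Gamma$.

**Assumption 1 (Threshold Design).** For $(L_i)$ and $\gamma$ as in Theorem 2, $\Lambda_i\ge L_i$ and $u_i\ge\gamma/L_i$ almost surely for all $i$.

Thus thresholds $L_i\asymp(\log i)^{1.01}$ permit $W_m/m\to0$. Thresholds $L_i\asymp\log i$ force $\limsup W_m/m=1$ with probability at least $1-\alpha$, even though the error probability of each verdict tends to zero.

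The obstruction comes from the unknown horizon. If $m$ is known and all strengths are at least $L$, the weights $b_i=\mathbf 1\{i\le m\}/m$ give $W_m/m\le2/(\alpha L)$.

**Corollary 2 (Sample Size per Decision).** *In Example 1, let the labels be i.i.d. Bernoulli$(\pi)$ with $0<\pi<1$. Give decision $i$ an independent experiment of deterministic size $n_i\sim c\log\log i$, where $c>0$. Put $I_1=\mathrm{KL}(f_1\|f_0)$ and $I_0=\mathrm{KL}(f_0\|f_1)$, assume $cI_0,cI_1\ne1$, and let*

$$w=\pi\mathbf 1\{cI_1<1\}+(1-\pi)\mathbf 1\{cI_0<1\}.$$

*Some valid set has $\limsup W_m/m\le w$ almost surely. Every valid set has $\limsup W_m/m\ge w$ with probability at least $1-\alpha$.*

The threshold for consistency is therefore $\log\log i/\min(I_0,I_1)$ observations on decision $i$.

### 4.2 Attainable Rates

**Theorem 3 (Rates).** *Let Assumption 1 hold. Let $k_m\ge1$ be nondecreasing, with $k_m/m$ eventually decreasing to zero, and put $\Sigma=\sum_m1/(k_mL_m)$.*

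*(i) If $\Sigma<\infty$, some $C^b$ has $W_m\le2\Sigma k_m/\alpha$ for all $m$, almost surely.*

*(ii) If $\Sigma=\infty$, every valid set has $\limsup W_m/k_m=\infty$ with probability at least $1-\alpha$.*

For example, take $L_i=i^\nu$ with $0<\nu<1$. A width of order $m^{-\nu}(\log m)^2$ for the proportion is attainable, while $m^{-\nu}\log m$ is not. Since (i) uses fixed weights, adaptive wealth transfers cannot enlarge this family of attainable rates.

### 4.3 Estimation Bounds

For a valid pair of estimators, let $g_m=\mathbb E[\hat\theta^U_m-\hat\theta^L_m]$ be the expected gap when the deployment is cut after decision $m$.

**Theorem 4 (Gap between Bound Estimators).**

*(i) If $u_i>0$ almost surely for every $i$, then every valid pair has $\liminf_mg_m>0$.*

*(ii) Under Assumption 1, the infimum of $\limsup_mg_m$ over valid pairs is $0$ if $\sum_m1/(mL_m)<\infty$, and $1$ otherwise.*

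This is compatible with the instance-wise sharpness proved by CLK. In the divergent case, our proof exhibits a horizon, independent of the evidence, for which the sharp bounds are themselves arbitrarily close to $0$ and $1$.

## 5 Case Study: One Fixed Test per Decision

Corollary 1 says that a fixed protocol eventually becomes uninformative. We now compute what it can deliver before then.

**Assumption 2 (I.i.d. Evidence).** Each decision receives one pair, so $\tau_i=i$. The pairs are i.i.d. copies of an integrable $(e,\bar e)$, with $e\le1$ on $\{\bar e\ge1\}$ and $D=\mathbb E(1-\bar e)_+>0$.

The condition on $e$ says that a pair never gives evidence against both labels. Let $F$ be the distribution function of $\bar e$, and define

$$
G(x)=\int_0^{1-x}\big(F^{-1}(s)-1\big)_+\,ds,\qquad a(x)=\min\{1,D/G(x)\},
$$

with $a(x)=1$ when $G(x)=0$. The function $a$ is continuous. It is the error probability that must be spent to certify that a proportion $x$ of the decisions is correct.

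### 5.1 The Price of Several Horizons

**Theorem 5 (Exact Trade-off).** *Let Assumption 2 hold. Fix $x_1,\dots,x_J\in(0,1)$ and put $\Pi=\prod_j(1-a(x_j))$. Consider horizons with $m_1\to\infty$ and $m_{j+1}/m_j\to\infty$, and allow the confidence set to depend on these horizons and on $F$.*

*(i) If $\Pi>1-\alpha$, there are valid sets such that, with probability tending to one, $\ell_m\ge x_jm_j$ for all $j$ and all $m\ge m_j$.*

*(ii) Any valid sets satisfy*

$$\limsup\ \mathbb P(\ell_{m_j}\ge x_jm_j\text{ for all }j)\le\frac\alpha{1-\Pi},$$

*which is less than one when $\Pi<1-\alpha$.*

Part (ii) follows from Theorem 1, so part (i) shows that the product form of the budget is sharp. For the evidence in Example 2, $a(x)=1/\{99(1-2x)\}$ whenever this lies in $(0,1)$. At $\alpha=0.1$, the supremum of the proportions that can be certified at all $J$ horizons is as follows.

| $J$ | 1 | 2 | 5 | 10 | $\ge11$ |
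|---|---|---|---|---|---|
| Certified proportion | 0.449 | 0.402 | 0.258 | 0.018 | 0 |

The largest affordable $J$ determines what is possible over a whole range of horizons.

**Corollary 3 (Decay Exponent).** *Let Assumption 2 hold with $a(0)<\alpha$. Suppose $\log(1-\alpha)/\log(1-a(0))$ is not an integer, and let $J_*$ be its integer part. Let $\mathcal E(c)$ be the event*

$$\ell_m/m\ge c\,r^{-1/J_*}\quad\text{for all }m\in[n,rn].$$

*For some $c>0$, there are valid sets with $\mathbb P(\mathcal E(c))\to1$ as $n,r\to\infty$. Conversely, for every valid set, every integer $n\ge1$ and every $r\ge2^{J_*}$,*

$$\mathbb P(\mathcal E(2))\le\frac{\alpha}{1-(1-a(0))^{J_*+1}}<1.$$

### 5.2 Discussion of Results

Our lower bounds use two freedoms in $\mathcal Q$: termination may be randomized, and (1) does not condition on other labels. The collapse survives when the first is removed and the second is limited.

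Let $\mathcal Q_k\subseteq\mathcal Q$ contain the laws with two further properties. First, $N$ is a stopping time of the $e$-values alone. Second, (1) still holds after conditioning on any $k$ or fewer of the labels $\theta_1,\dots,\theta_{i-1}$.

**Theorem 6 (Collapse in Smaller Models).** *Let Assumption 2 hold with $F$ continuous, and fix $k\ge0$. If $Q(\theta_*\notin C)\le\alpha$ for all $Q\in\mathcal Q_k$, then $\limsup_m\mathbb P(\ell_m\ge xm)\le\alpha$ for every $x\in(0,1)$.*

Conditioning on *all* earlier labels does remove the obstruction. A wrong verdict of strength at least $L$ then has conditional probability at most $1/L$ given all earlier errors. Standard martingale bounds (Howard et al., 2021) limit the number of such errors to $m/L+O(\sqrt{m\log\log m})$, uniformly in $m$.

## 6 Conclusions

In the CLK model, a longer record does not by itself improve the assessment of an agent. An evaluator can plan for a limited range of horizons, as the CLK case study does with at most 50 changes. Alternatively, the evaluator can raise thresholds slightly faster than $\log i$, at a cost of order $\log\log i$ observations per decision. A third option is to justify validity given all earlier labels, which is often plausible when each experiment uses fresh data.

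Our upper and lower bounds match for likelihood ratios and under Assumptions 1 and 2. For conservative multi-step $e$-values, $u_i$ may be much smaller than $1/\Lambda_i$, and the bounds of Theorem 2 need not meet. We also leave open the boundary cases excluded from Theorem 5 and Corollaries 2 and 3.

# Appendix

## Related Work

**Null proportions and agent quality.** Storey (2002), Meinshausen and Rice (2006) and Vovk and Wang (2023) consider a fixed family of hypotheses. The model with random labels is due to CLK, as is the shared-wealth construction underlying all our confidence procedures. What we add are lower bounds against all valid procedures, and the choices of weights that match them.

**Growing families of hypotheses.** Katsevich and Ramdas (2020) and Fischer and Ramdas (2024) obtain online bounds from martingales that run across hypotheses. Theorem 1 shows that such accumulation is unavailable under (1), even with one experiment at a time. Madras et al. (2026) control the false discovery rate with a data-dependent number of hypotheses by restricting what the selection rule may see.

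**Summable weights.** The closest structural result is that of de Heide (2026). Building on Wang (2025), she proves that coherent, admissible, pointwise mergers of arbitrarily dependent $e$-processes use one summable weight sequence. That result concerns a class of merging rules for fixed hypotheses. Ours covers every confidence set, holds within any given deployment, and identifies the evidence needed for a given width. Clerico (2026) gives a complete class theorem for conditional constraints on observed variables, whereas (1) involves hidden ones.

**Sources of the techniques.** Spending error probability over geometric scales is familiar from iterated-logarithm bounds in sequential analysis (Farrell, 1964; Howard et al., 2021). There it adds a $\sqrt{\log\log m}$ factor to the width, while here it decides consistency. Reassigning a small mixture component follows the logic of Horowitz and Manski (1995). The quantity $G(0)/D$ is the gain–loss ratio of Bernardo and Ledoit (2000), and the product in Theorem 5 has the form of Šidák's (1967) correction.

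## Proofs of Main Results

**Conventions.** Unspecified terms of a challenge are $(\varnothing,0)$. Given horizons $m_0<m_1<\cdots$, block $j$ is the set of integers in $(m_{j-1},m_j]$.

We begin with two lemmas. The first changes the joint law of the labels and the horizon, while preserving the conditional means that enter (1).

**Lemma 1 (Relabeling).** *Fix a deployment, a challenge and $n\ge1$. For $m\le n$, let $\zeta_m:\Omega\times\mathbb N_0\to\{0,1\}$ be measurable. Suppose that for every $i\in S_m$,*

$$
h_m\le p_i\ \text{ unless }\zeta_m(\omega,\cdot)\equiv0,\qquad
h_m\le1-p_i\ \text{ unless }\zeta_m(\omega,\cdot)\equiv1. \tag{2}
$$

*Then an extension of $\Omega$ carries $T\in[n]\cup\{\infty\}$ and labels $\theta'_1,\dots,\theta'_n$ such that:*

1. *$\mathbb P(T=m\mid\omega)=h_m\prod_{l<m}(1-h_l)$ for $m\le n$.*
2. *On $\{T=m\}$, every label in $S_m$ equals $\zeta_m\big(\omega,\sum_{i\in[m]\setminus S_m}\theta_i'\big)$.*
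3. *Labels outside $S_1\cup\dots\cup S_n$ are Bernoulli$(p_i)$ given $(\omega,T)$.*
4. *The trajectory cut after decision $M=\min(T,n)$, with labels $\theta'$, has a law in $\mathcal Q$.*

*Proof.* **Step 1: Construction.** Fix $\omega$. We define numbers $d_m$, and $q_i$ for $i\in S_m$, by recursion on $m\le n$. Take independent Bernoulli variables indexed by $[m]\setminus S_m$, with means $q_i$ on $S_1\cup\dots\cup S_{m-1}$ and $p_i$ elsewhere. Let $d_m$ be the probability that $\zeta_m(\omega,\cdot)$ equals one at their sum. Set

$$q_i=\frac{p_i-h_md_m}{1-h_m},\qquad i\in S_m.$$

By (2), $h_md_m\le p_i$ and $h_m(1-d_m)\le1-p_i$. Hence $q_i\in[0,1]$.

Draw $T$ as in property 1. Given $(\omega,T)$, draw the labels outside $S_T$ independently, where $S_\infty=\varnothing$. Use mean $q_i$ if $i\in S_m$ for some $m\le n$ with $m<T$, and mean $p_i$ otherwise. Then set the labels in $S_T$ by property 2. Given $\omega$ and $T=m$, the labels in $S_m$ have mean $d_m$.

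**Step 2: Preservation of means.** For $i\le n$, let $\sigma_i=\prod_{l<i}(1-h_l)=\mathbb P(M\ge i\mid\omega)$. We claim that

$$\mathbb E[\theta_i'\mathbf 1\{M\ge i\}\mid\omega]=p_i\sigma_i. \tag{3}$$

This is immediate if $i$ lies in none of $S_1,\dots,S_n$. Suppose $i\in S_m$, so that $i\le m$. Given $i\le T<m$, the label has mean $p_i$. Given $T\ge m$, it has mean $h_md_m+(1-h_m)q_i=p_i$. This proves (3).

**Step 3: Verification of the constraints.** The cut trajectory has indicators $R'_{i,t}=R_{i,t}\mathbf 1\{M\ge i\}$. Its finiteness and integrability conditions follow from $1\le M\le n$ and Definition 2.

Let $A$ belong to its sigma-field $\mathcal F_{t-1}$. On $\{R'_{i,t}=1\}$, the variables generating that sigma-field agree with those of the uncut deployment. Thus $\mathbf 1_AR'_{i,t}=\mathbf 1_{A'}R'_{i,t}$ for some $A'\in\mathcal G_{t-1}$.

Put $U=\mathbf 1_{A'}\sigma_iR_{i,t}\in[0,1]$. Since $\sigma_i$ is $\mathcal G_{\tau_{i-1}}$-measurable, $U$ is $\mathcal G_{t-1}$-measurable. The variable $U(e_{i,t}-1)$ is $\mathcal G_t$-measurable and vanishes unless $t\le\tau_i$, so it is $\mathcal H_i$-measurable. Using (3), the definition of $p_i$, and Definition 2 in turn,

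$$
\mathbb E[\mathbf 1_A\theta_i'R'_{i,t}(e_{i,t}-1)]
=\mathbb E[Up_i(e_{i,t}-1)]
=\mathbb E[U\theta_i(e_{i,t}-1)]\le0.
$$

The same calculation applies to $1-\theta_i'$ and $\bar e_{i,t}$. ∎

**Lemma 2 (Weighted Verdicts).** *For every $Q\in\mathcal Q$ and every $i$,*

$$\mathbb E_Q[\Lambda_i\mathbf 1\{i\le M,\ \theta_i\ne y_i\}]\le1.$$

*Consequently $C^b$ is valid. For every $x>0$, its width satisfies*

$$W_m\le\#\{i\le m:b_i\Lambda_i<x\}+\frac2{\alpha x}. \tag{4}$$

*Proof.* Set $\theta_i=0$ for $i>M$. By (1), $\mathbb E[\theta_ie_{i,t}\mid\mathcal F_{t-1}]\le\mathbb E[\theta_i\mid\mathcal F_{t-1}]$. Multiply by $\prod_{s<t}e_{i,s}$, take expectations, iterate, and apply Fatou's lemma. This gives $\mathbb E[\theta_iE_i]\le\mathbb E\theta_i$. Likewise $\mathbb E[(1-\theta_i)\bar E_i]\le\mathbb E(1-\theta_i)$.

On $\{\theta_i\ne y_i\}$ we have $\theta_iE_i+(1-\theta_i)\bar E_i=\Lambda_i$, which proves the first claim. Validity follows from Markov's inequality. Finally, each vector retained by $C^b$ differs from $y$ at fewer than $1/(\alpha x)$ of the indices with $b_i\Lambda_i\ge x$. This gives (4). ∎

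### Proof of Theorem 1

Where $h_m>0$ and (a) holds, put $\zeta_m(\omega,s)=\mathbf 1\{s\in C_m\}$. Elsewhere put $\zeta_m\equiv0$. Condition (2) holds, so Lemma 1 gives a law in $\mathcal Q$.

On $\{T=m\}$, let $s$ be the sum of the new labels over $[m]\setminus S_m$. In case (a), the total count is $s$ if $s\notin C_m$, and $s+|S_m|$ otherwise. It lies outside $C_m$ either way, because $W_m<|S_m|$. In the remaining case (b), the total is $s\le m-|S_m|<\ell_m$.

The set therefore fails to cover whenever $T\le n$. Hence

$$\alpha\ge\mathbb P(T\le n)=1-\mathbb E\prod_{m\le n}(1-h_m).$$

Let $n\to\infty$. The last assertion follows because the product vanishes when $\sum_m h_m=\infty$. ∎

### Proof of Corollary 1

Fix $h\in(0,1/2]$. By the ergodic theorem, $\rho_h=\lim_m m^{-1}\#\{i\le m:u_i\ge h\}$ exists almost surely, and $\rho_h\uparrow1$ along any sequence $h\downarrow0$.

Define a challenge recursively. Let $S'_m$ contain the indices $i\le m$ with $u_i\ge h$ that belong to no earlier $S_l$. Set $(S_m,h_m)=(S'_m,h)$ if $W_m<|S'_m|$.

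If this happens only finitely often, then $|S'_m|/m\to\rho_h$, and so $\liminf W_m/m\ge\rho_h$. By Theorem 1, it happens infinitely often with probability at most $\alpha$. Thus $\mathbb P(\liminf W_m/m<\rho_h)\le\alpha$. These events increase to $\{\liminf W_m/m<1\}$ as $h\downarrow0$. ∎

### Proof of Theorem 2

*(i)* Choose a positive nondecreasing sequence $\phi_i\to\infty$ with $\sum_i\phi_i/(iL_i)\le1$, and set $b_i=\phi_i/(iL_i)$. Fix $\delta\in(0,1)$ and take $x=\phi_{\lceil\delta m\rceil}/m$. Every $i\in[\delta m,m]$ with $\Lambda_i\ge L_i$ has $b_i\Lambda_i\ge x$. By (4),

$$\frac{W_m}m\le\delta+\frac{\#\{i\le m:\Lambda_i<L_i\}}m+\frac2{\alpha\phi_{\lceil\delta m\rceil}}.$$

Let $m\to\infty$ and then $\delta\to0$.

*(ii)* Let $\rho$ denote the right-hand side of the claim. Fix an integer $r\ge2$, put $m_j=r^j$, and set

$$
S_{m_j}=\{i\text{ in block }j:u_i\ge\gamma/L_i\},\qquad
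h_{m_j}=\frac\gamma{L_{m_j}}\mathbf 1\{W_{m_j}<|S_{m_j}|\}.
$$

This challenge applies by (a), and $\liminf_j|S_{m_j}|/m_j\ge\rho-1/r$. Moreover $\sum_j1/L_{m_j}=\infty$, because

$$\sum_{m_j\le m<m_{j+1}}\frac1{mL_m}\le\frac r{L_{m_j}}.$$

Hence $\sum_mh_m=\infty$ on the event $\{\limsup W_m/m<\rho-1/r\}$. By Theorem 1, this event has probability at most $\alpha$. The events increase with $r$, so letting $r\to\infty$ completes the proof. ∎

### Proof of Corollary 2

The weak law of large numbers gives $\log\Lambda_i/\log\log i-cI_{\theta_i}\to0$ in probability. Take $L_i=\{\log(i+2)\}^\nu$ with $\nu\ge1$ and $\nu\notin\{cI_0,cI_1\}$. By the strong law for independent bounded variables, almost surely,

$$\frac{\#\{i\le m:\Lambda_i<L_i\}}m\to\pi\mathbf 1\{cI_1<\nu\}+(1-\pi)\mathbf 1\{cI_0<\nu\}.$$

For the upper bound, apply Theorem 2(i) with $\nu$ slightly above one. For the lower bound, take $\nu=1$ and $\gamma=\min(\pi,1-\pi)$. By Example 1, $\Lambda_i<L_i$ implies $u_i\ge\gamma/L_i$, so Theorem 2(ii) applies. ∎

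### Proof of Theorem 3

*(i)* Take $b_i=1/(\Sigma k_iL_i)$ and $x=1/(\Sigma k_m)$ in (4). The first term is then zero.

*(ii)* Fix $A\ge1$ and define $m_{j+1}=m_j+\lceil2Ak_{m_j}\rceil$. Choose $m_0$ so large that $k_m/m$ decreases from $m_0$ on and $m_{j+1}\le2m_j$ for all $j$. Then $k_{m_{j+1}}\le2k_{m_j}$, so block $j$ has at least $Ak_{m_j}$ elements. Also

$$\sum_{m_j<m\le m_{j+1}}\frac1{k_mL_m}\le\frac{2A+1}{L_{m_j}},$$

so $\sum_j1/L_{m_j}=\infty$.

Let $S_{m_j}$ be block $j$, and put $h_{m_j}=(\gamma/L_{m_j})\mathbf 1\{W_{m_j}<|S_{m_j}|\}$. On $\{\limsup W_m/k_m<A\}$, the indicator is eventually one, so $\sum_m h_m=\infty$. Theorem 1 bounds the probability of this event by $\alpha$. Let $A\to\infty$. ∎

### Proof of Theorem 4

Consider a challenge with deterministic $h_m$ and with $u_i\ge h_m$ on $S_m$. Apply Lemma 1 with $\zeta\equiv1$ and with $\zeta\equiv0$, obtaining laws $Q^+$ and $Q^-$. They have the same observed law, and under both $M$ is independent of $\omega$. Validity gives

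$$\sum_{m\le n}\mathbb P(M=m)\,g_m\ge\mathbb E_{Q^+}[\theta_*/M]-\mathbb E_{Q^-}[\theta_*/M]. \tag{5}$$

*(i)* Fix $m<n$ and $h\in(0,1/2]$. Use the single term $S_m=\{i\le m:u_i\ge h\}$, $h_m=h$. Given $T=m$, the expected proportion under $Q^+$ exceeds that under $Q^-$ by $\mathbb E|S_m|/m$. Given $T=\infty$, the two differ by at most $m/n$. So (5) yields

$$hg_m+(1-h)g_n\ge h\,\mathbb E|S_m|/m-m/n.$$

Suppose $\liminf_ng_n\le0$. Letting $n\to\infty$ along a subsequence gives $g_m\ge\mathbb E|S_m|/m$. Letting $h\downarrow0$ gives $g_m\ge1$ for every $m$, which contradicts the supposition.

*(ii), divergent case.* Put $m_j=r^j$ for an integer $r\ge3$. For $j_0\le j\le j_1$, let $S_{m_j}$ be block $j$ and $h_{m_j}=\gamma/L_{m_j}$. Take $n=m_{j_1}$. On $\{T<\infty\}$, the proportion is at least $1-1/r$ under $Q^+$ and at most $1/r$ under $Q^-$.

Since $\sum_j1/L_{m_j}=\infty$, we have $\mathbb P(T=\infty)\to0$ as $j_1\to\infty$. By (5), $\sup_{m\ge m_{j_0}}g_m\ge1-2/r$ for all $j_0$ and $r$. Hence $\limsup g_m\ge1$. The constant pair $(0,1)$ attains this value.

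*(ii), convergent case.* Fix $n_0$ and put $\epsilon=\sum_{i>n_0}1/(iL_i)$. Let

$$\bar y=\frac1M\sum_{i\le M}y_i,\qquad \Delta=\frac{n_0+\#\{i\le M:\Lambda_i<L_i\}}M.$$

On every trajectory,

$$\Big|\frac{\theta_*}M-\bar y\Big|\le\Delta+\sum_{n_0<i\le M}\frac{\Lambda_i\mathbf 1\{\theta_i\ne y_i\}}{iL_i}.$$

By Lemma 2, the last sum has expectation at most $\epsilon$. The bounded estimators $\bar y\pm(\Delta+\epsilon)$ are therefore valid. Under Assumption 1 their gap tends to $2\epsilon$, which is arbitrarily small for large $n_0$. ∎

### Proof of Theorem 5

Put $m_0=0$ and $n_j=m_j-m_{j-1}$, so that $n_j/m_j\to1$.

**Step 1: The converse.** The probability in (ii) depends only on the law of the pairs, so we may choose the labels. Realize $\bar e_i=F^{-1}(V_i)$ with i.i.d. uniform $V_i$, and include $V_i$ in $\mathcal G_i$. Fix $\epsilon\in(0,\min_jx_j)$ and put $\eta_j=(1-\epsilon)a(x_j-\epsilon)$. Given the data, draw independent labels with means

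$$p_i=\mathbf 1\{\bar e_i\ge1\}\big(1-\eta_j\mathbf 1\{V_i\le1-x_j+\epsilon\}\big)\quad\text{for }i\text{ in block }j,$$

and $p_i=\mathbf 1\{\bar e_i\ge1\}$ for $i>m_J$. Then $p_i(e_i-1)\le0$ by Assumption 2. In block $j$,

$$\mathbb E[(1-p_i)(\bar e_i-1)]=-D+\eta_jG(x_j-\epsilon)\le0,$$

and after $m_J$ this expectation is $-D$. We have thus defined a deployment.

Let $S_{m_j}$ contain the indices in block $j$ with $V_i\le1-x_j+\epsilon$. Put $h_{m_j}=\eta_j\mathbf 1\{\ell_{m_j}>m_j-|S_{m_j}|\}$. This challenge applies by (b), and $(m_j-|S_{m_j}|)/m_j\to x_j-\epsilon$ in probability. By Theorem 1,

$$\alpha\ge\big\{\mathbb P(\ell_{m_j}\ge x_jm_j\text{ for all }j)-o(1)\big\}\Big\{1-\prod_j(1-\eta_j)\Big\}.$$

Taking the upper limit and then letting $\epsilon\to0$ proves (ii).

**Step 2: Choice of stakes.** Suppose $\Pi>1-\alpha$. Choose $a_j\in(a(x_j),1)$ with $\prod_j(1-a_j)>1-\alpha$. Define

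$$Y_0=\frac{1-\alpha}\alpha,\qquad Y_j=\frac{Y_{j-1}}{1-a_j},\qquad\beta_j=\frac{Y_j-Y_{j-1}}D=\frac{a_jY_j}D.$$

Since $G(x_j)=D/a(x_j)$, these choices give

$$1-D\sum_{l\le j}\beta_l=\frac1\alpha-Y_j>0,\qquad\beta_jG(x_j)>Y_j. \tag{6}$$

On an arbitrary trajectory, put $\xi_i=\bar e_{i,i}-1$. Define $w_i$ and $B_i=1-\sum_{l\le i}w_l(\xi_l)_-$ recursively, where $\xi_-=\max(-\xi,0)$. Take $w_i=\beta_j/n_j$ if $i$ is in block $j$ and $B_{i-1}\ge\beta_j/n_j$. Otherwise take $w_i=0$. Since $(\xi_i)_-\le1$, every $B_i$ is nonnegative, and so

$$K(v)=1+\sum_{i\le M}(1-v_i)w_i\xi_i\ge0\quad\text{for all }v\in\{0,1\}^M.$$

The weights are bounded, predictable, and zero after $m_J$. Hence (1) gives $\mathbb E_QK(\theta)\le1$ for all $Q\in\mathcal Q$. By Markov's inequality, $C=\{\sum_iv_i:K(v)<1/\alpha\}$ is valid.

**Step 3: Performance.** Under Assumption 2,

$$\sum_j\frac{\beta_j}{n_j}\sum_{i\text{ in block }j}(\xi_i)_-\to D\sum_j\beta_j<1$$

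in probability, and $\beta_j/n_j\to0$. So with probability tending to one, $w_i=\beta_j/n_j$ throughout every block $j$. We work on this event.

Fix $j$, a horizon $m\in[m_j,m_{j+1})$ with $m_{J+1}=\infty$, and a vector $v$ with $\sum_iv_i<x_jm_j$. Put $z=(F^{-1}(1-x_j)-1)_+$. Then

$$(1-v_i)\xi_i\ge\min(\xi_i,z)-zv_i,\qquad\mathbb E\min(\xi_i,z)=G(x_j)-D+zx_j>0. \tag{7}$$

We bound the contributions to $K(v)$, with errors that are uniform in $m$ and $v$.

- Each block $l<j$ contributes at least $-\beta_lD-o_P(1)$, because $(1-v_i)\xi_i\ge-(\xi_i)_-$.
- Block $j$ contributes at least $\beta_j\{G(x_j)-D\}-o_P(1)$, by (7).
- The observed part of block $j+1$, if any, contributes at least $-o_P(1)$. Indeed, the partial sums of $\min(\xi_i,z)$ have positive drift, so their infimum is $O_P(1)$. Also $z\sum_iv_i\le zm_j=o(n_{j+1})$.

By (6),

$$K(v)\ge\frac1\alpha-Y_j+\beta_jG(x_j)-o_P(1),$$

which exceeds $1/\alpha$ with probability tending to one. All such $v$ are then excluded, so $\ell_m\ge x_jm_j$. Since $x_jm_j$ is eventually increasing in $j$, the bound extends to all $m\ge m_j$. ∎

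### Proof of Corollary 3

Put $m_0=0$ and $m_j=\lfloor nr^{(j-1)/J_*}\rfloor$ for $j\ge1$. We use $\lfloor y\rfloor>y/2$ for $y\ge1$.

By continuity, some $x\in(0,1)$ has $(1-a(x))^{J_*}>1-\alpha$. Apply Theorem 5(i) with $x_j=x$ at $m_1,\dots,m_{J_*}$. Every $m\in[n,rn]$ satisfies $m_j\le m\le2r^{1/J_*}m_j$ for some $j\le J_*$. This proves the first claim with $c=x/2$.

For the converse, draw labels with means $p_i=(1-a(0))\mathbf 1\{\bar e_i\ge1\}$. As in Step 1 above, this defines a deployment. The horizons $m_1,\dots,m_{J_*+1}$ are distinct and lie in $[n,rn]$. For these horizons, let $S_{m_j}$ be block $j$ and put $h_{m_j}=a(0)\mathbf 1\{\ell_{m_j}>m_{j-1}\}$.

This challenge applies by (b), and all $J_*+1$ indicators equal one on $\mathcal E(2)$. Theorem 1 gives the stated bound. It is below one because $(1-a(0))^{J_*+1}<1-\alpha$. ∎

### Proof of Theorem 6

Suppose the conclusion fails. Then there are $\alpha'>\alpha$ and horizons with $m_0=0$ such that, for all $j\ge1$,

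$$xm_j>m_{j-1}+1,\qquad\mathbb P(\ell_{m_j}\ge xm_j)\ge\alpha'.$$

Put $\delta=a(0)/2$ and $h=\delta^{k+1}$. The variables $V_i=F(\bar e_i)$ are i.i.d. uniform.

**Step 1: Construction.** Fix arcs $A_1,\dots,A_J$ of length $h$ in the circle $\mathbb R/\mathbb Z$. Let $j^*$ be the first $j\le J$ with $V_{m_j}\in A_j$. Terminate at $m_{j^*}$, or at $m_J$ if there is no such $j$. This is a stopping time of the $e$-values.

With independent $Z_i\sim\mathrm{Bernoulli}(1-\delta)$, set

$$
\theta_i=\begin{cases}
\mathbf 1\{\bar e_i\ge1\},& i\in\{m_1,\dots,m_J\},\\
0,& j^*\text{ exists and }m_{j^*-1}<i<m_{j^*},\\
Z_i\mathbf 1\{\bar e_i\ge1\},&\text{otherwise.}
\end{cases}
$$

**Step 2: Membership in $\mathcal Q_k$.** The first constraint in (1) holds pathwise. So does the second at the block endpoints.

Let $m_{j-1}<i<m_j$. Condition on the earlier pairs, on reaching decision $i$, and on at most $k$ earlier labels. Before conditioning on the labels, $\{j^*=j\}$ has probability $h$. Labels from earlier blocks carry no further information about this event. The revealed labels from block $j$ are all zero on the event, and they are all zero with probability at least $\delta^k$ off it. By Bayes' rule, the event has conditional probability at most $h/\delta^k=\delta$.

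The $i$-th pair is independent of this event, of $Z_i$, and of the conditioning variables, taken jointly. The conditional mean of $(1-\theta_i)(\bar e_i-1)$ is therefore at most $-D+2\delta G(0)\le0$. So the law lies in $\mathcal Q_k$ for every choice of arcs.

**Step 3: Failure of coverage.** On $\{j^*=j\}$ we have $\theta_*\le m_{j-1}+1<xm_j$. Coverage thus requires

$$\sum_{j\le J}\mathbb P(j^*=j,\ \ell_{m_j}\ge xm_j)\le\alpha.$$

Averaging over independent uniform rotations of the arcs gives

$$\alpha\ge\sum_{j\le J}h(1-h)^{j-1}\,\mathbb P(\ell_{m_j}\ge xm_j)\ge\alpha'\{1-(1-h)^J\}.$$

This is false for large $J$. ∎
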